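# Lower Bounds for Spanning Trees Constrained by One or Two Chains

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how well a spanning tree can be made to respect upper bounds on nested families of cuts. For one chain of cuts, Olver and Zenklusen achieved a violation factor of 9. Nägele and Zenklusen reduced this to $1+\varepsilon$ in randomized quasi-polynomial time.

We show that a second chain changes the picture. Suppose that all cuts of two chains in an $n$-vertex graph have the same bound $b$, and that a feasible tree exists. Unless P = NP, no efficient algorithm finds a tree with at most $\alpha b+o(\log n)$ edges in every cut, for any $\alpha<6/5$. Moreover, for $b$ between a large constant and $n/2$, an additive violation of $\Omega(\min\{b,\log n\})$ is NP-hard to avoid. A short rounding argument, together with a recently announced thin tree algorithm, matches this order.

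For a single chain, we show that a $(1+\varepsilon)$-approximation in time $f(\varepsilon)\,n^{o(1/\varepsilon)}$ would refute the Exponential Time Hypothesis.

**Keywords:** network design, spanning trees, hardness of approximation

## 1 Introduction

Many network design problems ask for a spanning tree that uses few edges from each of a prescribed family of cuts. Feasibility is usually NP-hard to decide, so the bounds must be relaxed. On a feasible instance, an *$\alpha$-approximation* returns a tree that exceeds each bound by a factor of at most $\alpha$. An *additive $\beta$-approximation* exceeds each bound by at most $\beta$ units.

For degree bounds, Fürer and Raghavachari [7] gave an additive 1-approximation. The Hamiltonian path problem rules out factors below $3/2$, but this obstruction is a single edge, and it becomes negligible as the bounds grow. For a laminar family of cuts, Bansal, Khandekar, Könemann, Nagarajan and Peis [1] gave an additive $O(\log n)$-approximation. For any polynomial number of cuts, randomized rounding turns each bound $b$ into $(1+\varepsilon)b+O(\varepsilon^{-1}\log n)$ [4].

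Olver and Zenklusen [13] considered cuts that form a chain, and obtained a 9-approximation. They also showed that no constant additive error is achievable unless P = NP.¹ Constant factors are now known with edge costs [10], for laminar families [9], and for laminar families without loss in cost [2]. Nägele and Zenklusen [12] showed that the natural LP cannot give a factor below 2 for a chain. They bypassed it by dynamic programming, obtaining a randomized $(1+\varepsilon)$-approximation in time $n^{O(\log n/\varepsilon^2)}$. Their scheme also covers a constant number of chains, provided that the union is laminar.

The simplest case left out is that of two chains that may cross. It has a geometric reading: the vertices are points in the plane, and the cuts are vertical and horizontal lines. Fekete, Lübbecke and Meijer [6] proved that the closely related problem of minimizing the axis-parallel stabbing number of a spanning tree is NP-hard. Their reduction separates two consecutive values of the objective. We are not aware of an earlier result, for any fixed number of chains, that excludes a guarantee of $(1+\varepsilon)b+1$.

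¹ They state a bound of $\Omega(\log n/\log\log n)$. The amplification in [13, Section 3.3] is run to depth $m$ on an instance with $m$ columns, so its output has exponential size. At constant depth it is polynomial. We do not rely on this bound.

### 1.1 Our results

We are given a connected simple graph $G=(V,E)$ with $n$ vertices, and one or more chains $\emptyset\subsetneq S_1\subsetneq\dots\subsetneq S_\ell\subsetneq V$. The *load* of a spanning tree $T$ on a set $S$ is $|T\cap\delta(S)|$. Our lower bounds hold even when all bounds are equal, so we define

$$\mathrm{OPT}=\min_T\ \max_S\ |T\cap\delta(S)|,$$

where $S$ ranges over the sets of the given chains. Logarithms are to base 2.

Our main result is a constant-factor gap that persists for bounds as large as a constant times $\log n$.

**Theorem 1.1.** *For every $\alpha<6/5$ there is a constant $b_0$ with the following property. Let $b=b(n)$ be an integer function, computable in time polynomial in $n$, with $b_0\le b(n)\le n/2$ for all large $n$. For instances with two chains, it is NP-hard to distinguish between*

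$$\mathrm{OPT}\le b\qquad\text{and}\qquad \mathrm{OPT}\ge\min\left\{\alpha b,\ b+\tfrac1{11}\log n\right\}.$$

Take $b=\lfloor(\log n)/3\rfloor$ and apply the theorem with a slightly larger $\alpha$. It follows that, unless P = NP, no efficient algorithm guarantees loads of $\alpha\cdot\mathrm{OPT}+o(\log n)$ with $\alpha<6/5$. Thus the logarithmic term in the randomized rounding guarantee is needed for small $\varepsilon$, already for two chains. Likewise, the scheme of [12] cannot be extended to two arbitrary chains unless NP has randomized quasi-polynomial time algorithms.

The proof builds on the integrality gap example of [13, Section 3.3], taken with branching factor two. In that paper, a gap is amplified by placing a hard instance at every node of the example. We instead use one copy of the example for each literal of a formula. Each decision is made by a large bundle of vertices, so that an error costs many units. The difficulty is that a bundle can split between its options and imitate a fractional solution. When the gap example is drawn along a diagonal, both chains see it, and it detects two conflicting options even if each is only partly used.

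The logarithmic term in Theorem 1.1 has the right order. This follows by adapting the argument of Bohus [3] for the discrepancy of permutations. Let $P_{ST}$ denote the spanning tree polytope of $G$.

**Theorem 1.2.** *Given $r$ chains and a rational point $x\in P_{ST}$, one can efficiently find a spanning tree $T$ with $|T\cap\delta(S)|\le x(\delta(S))+16r(\log|E|+1)$ for every set $S$ in the chains.*

For a single chain, the scheme of [12] makes constant-factor NP-hardness unlikely. Here we bound the time needed to bring the factor close to 1. We write ETH for the Exponential Time Hypothesis.

**Theorem 1.3.** *For a single chain, deciding whether $\mathrm{OPT}\le b$ is W[1]-hard with parameter $b$. Assuming ETH, there is no computable function $f$ for which this can be decided in time $f(b)\,n^{o(b)}$, or for which a $(1+\varepsilon)$-approximation runs in time $f(\varepsilon)\,n^{o(1/\varepsilon)}$.*

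The dynamic program of [12, Theorem 6] decides whether $\mathrm{OPT}\le b$ in time $n^{O(b)}$. Under ETH, its exponent is therefore optimal up to a constant factor.

### 1.2 Thin trees

A recent preprint of OpenAI [14] gives the following algorithm. Its input is a $k$-edge-connected multigraph, with multiplicities in binary. In polynomial time, it finds a spanning tree containing at most a $C/k$ fraction of every cut, where $C$ is a universal constant.

If $x\in P_{ST}$ has common denominator $k$, then taking $kx_e$ copies of each edge $e$ gives a $k$-edge-connected multigraph. The resulting tree has load at most $C\cdot x(\delta(S))$ on every $S$. Choose $x$ to minimize the largest fractional load, and return the better of this tree and the tree of Theorem 1.2. For any fixed number of chains, its loads are at most

$$\mathrm{OPT}+O(\min\{\mathrm{OPT},\log n\}).$$

By Theorem 1.1, this error has optimal order for every fixed number $r\ge2$ of chains, unless P = NP. None of our three theorems depends on [14].

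## 2 The algorithm (proof of Theorem 1.2)

For a set $S$, the cut $\delta(S)$ consists of the edges with at least one endpoint in $S$, minus those with both endpoints in $S$. As $S$ runs through a chain, each of these two edge sets grows. Hence there are $2r$ linear orders of $E$ such that each of our cuts is obtained by removing a prefix of one order from a prefix of another that contains it.

We round $x$ in phases. Let $F$ be the set of edges on which the current point $x$ is fractional. In each order, divide $F$ into consecutive blocks of $8r$ edges, ignoring an incomplete last block. There are at most $|F|/4$ blocks in total. Replace $x$ by a vertex $y$ of

$$\{y\in P_{ST}\ :\ y_e=x_e\ \ \forall e\notin F,\quad y(B)=x(B)\ \text{ for every block } B\}.$$

Let $\Phi$ be the minimal face of $P_{ST}$ containing $y$. The coordinates outside $F$ are constant on $\Phi$. Moreover $\dim\Phi\le|F|/4$, since otherwise $y$ could move in two opposite directions within $\Phi$ while preserving all block sums.

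Every edge of a matroid base polytope is parallel to a difference of two unit vectors. The direction space of $\Phi$ therefore has a basis of at most $|F|/4$ such differences. So at most $|F|/2$ coordinates vary on $\Phi$, and all others are integral. It follows that we reach a spanning tree after at most $\log|E|+1$ phases. Each phase multiplies the common denominator by at most the determinant of a 0-1 matrix of order $|E|$, so all phases run in polynomial time.

A prefix meets $F$ in complete blocks and fewer than $8r$ further edges. Its value thus changes by at most $8r$ in a phase, and the value of a cut changes by at most $16r$. □

## 3 Hardness for two chains

We derive Theorem 1.1 from the following reduction.

**Theorem 3.1.** *Let $\varphi$ be a 3-CNF formula with $p\ge2$ variables and $m\ge2$ clauses, and let $t\ge1$ be an integer. In time polynomial in $p$, $m$ and $2^t$, one can construct an instance with two chains and at most $24\,pm\,2^{5t}$ vertices such that*

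*(i) if $\varphi$ is satisfiable, then $\mathrm{OPT}\le5t+12$;*

*(ii) if $\varphi$ is not satisfiable, then $\mathrm{OPT}\ge6t$.*

*Moreover, one vertex belongs to every set of both chains.*

### 3.1 The segment selection problem

It is convenient to work with an auxiliary problem in the plane. An instance consists of *choosers*, each located at a point of $\mathbb Z_{\ge0}^2$, and *constrained lines*, each vertical or horizontal at a positive half-integer coordinate. Each chooser has a list of *options*. An option is a segment from the chooser to an *anchor*, also located in $\mathbb Z_{\ge0}^2$. Every option has its own anchor, but choosers and anchors may share locations.

A *selection* picks one option for each chooser. The load of a line is the number of selected segments crossing it. Let $\mathrm{val}$ be the minimum, over all selections, of the largest load on a constrained line.

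**Relation to spanning trees.** Call a set of anchors *monotone* if it can be ordered so that both coordinates are nondecreasing. Suppose that the anchors are partitioned into $q$ monotone classes.

Form a graph whose vertices are the choosers, the anchors, and a root at the origin. Its edges are the options together with, for each class, a path that starts at the root and visits the class in order. Each constrained line defines the set of vertices on the root's side of it. The vertical lines give one chain and the horizontal lines another.

**Lemma 3.2.** *For this instance, $\mathrm{val}\le\mathrm{OPT}\le\mathrm{val}+q$.*

*Proof.* The $q$ paths form a tree on the root and the anchors, and each path crosses each line at most once. Adding a selection gives a spanning tree. This proves the upper bound.

Conversely, a spanning tree contains an edge at every chooser, and all edges at a chooser are options of that chooser. So every spanning tree contains a selection. □

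### 3.2 A formula with grid structure

To keep $q$ constant, we first make the incidences between variables and clauses regular. Encoding a formula by a bounded number of monotone sequences is an idea familiar from permutation pattern matching [8].

Let $\varphi$ have variables $x_1,\dots,x_p$ and clauses $C_1,\dots,C_m$. We may assume that no variable appears twice in a clause. Call the pairs $(i,j)\in[p]\times[m]$ *cells*, and order them lexicographically. Cell $(i,j)$ has a variable $z_{ij}$ of *type 1* and, if $i<p$, a variable $w_{ij}$ of *type 2*. It also has the clauses

$$z_{ij}\vee\neg z_{i,j-1},\qquad \neg z_{ij}\vee z_{i,j-1},\qquad \neg w_{ij}\vee w_{i-1,j}\vee\zeta_{ij}.\tag{1}$$

Here $\zeta_{ij}$ is $z_{ij}$ if $C_j$ contains $x_i$, is $\neg z_{ij}$ if $C_j$ contains $\neg x_i$, and is omitted otherwise. The first two clauses are omitted when $j=1$. The literals $w_{0,j}$ and $\neg w_{pj}$ are also omitted. Let $\psi$ be the resulting formula.

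**Lemma 3.3.** *The formula $\psi$ is satisfiable if and only if $\varphi$ is.*

*Proof.* The first two families of clauses say that $z_{ij}$ does not depend on $j$. We regard it as the value of $x_i$. Fix $j$. If $C_j$ is false, the third family successively forces $w_{1j},\dots,w_{p-1,j}$ to be false, and then the clause for $i=p$ fails. If $C_j$ is true, all these clauses hold when $w_{ij}$ is the disjunction of the literals $\zeta_{i'j}$ with $i'\le i$. □

Each clause of $\psi$ has at most three literals, and at most two of each type. The *kind* of a literal occurrence is its position among the seven positions displayed in (1). Within one kind, all variables have the same type, and the cell of the variable differs from the cell of the clause by a fixed vector. This gives the following property.

(∗) Distinct occurrences of the same kind have their clauses in distinct cells and their variables in distinct cells. Ordering them by clause or by variable gives the same order.

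### 3.3 The construction

Put $K=5t$. For $\sigma\in\{0,1\}^K$, let $|\sigma|$ be its number of ones. A *slot* is an interval of length $2^K$, with integer endpoints, on one of the coordinate axes. We label the unit intervals of a slot by the strings in $\{0,1\}^K$, in lexicographic order. *Line $\sigma$* of the slot is the perpendicular bisector of the unit interval labelled $\sigma$.

**Layout.** Consider an occurrence $\lambda$ of a variable of type $\tau$. It receives a *variable slot* on axis $\tau$ and a *clause slot* on the other axis. Starting from the origin, axis $\tau$ is divided into the following consecutive blocks.

1. First comes a block for each variable of type $\tau$, in the order of the cells. It contains the variable slots of the positive occurrences of that variable, followed by those of its negative occurrences. Its *center* is the point between these two groups.
2. Then comes a block for each clause, in the order of the cells, with ties broken in the same way on both axes. It contains those clause slots of that clause that belong on this axis. There are at most two. Its *center* is the point between them if there are two, and the start of the block otherwise. A block may have length zero.

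**Choosers.** There are three families.

- *Variable choosers.* Each variable has $2t$ choosers, located on its axis at the center of its block. Each has an option *false*, leading to the start of the block, and an option *true*, leading to its end. Thus an option covers exactly the variable slots of the occurrences that it makes false.
- *Clause choosers.* Each clause has $3t$ choosers, located at the point whose coordinates are the centers of its two blocks. Each has one option for every occurrence $\lambda$ in the clause. This option is the axis-parallel segment that covers exactly the clause slot of $\lambda$.
- *Diagonal choosers.* For each occurrence $\lambda$, the product of its two slots is a square. Its increasing diagonal consists of $2^K$ steps, and step $\sigma$ crosses line $\sigma$ of both slots. For every binary string $\pi$ of length less than $K$, place a chooser on this diagonal, between the steps with prefix $\pi0$ and those with prefix $\pi1$. For $a\in\{0,1\}$, its option $a$ runs along exactly the steps with prefix $\pi a$.

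**Constraints.** For each occurrence $\lambda$ and each $\sigma\in\{0,1\}^K$, exactly one line is constrained:

$$\text{line }\sigma\text{ of the variable slot if }|\sigma|\ge2t,\qquad\text{line }\sigma\text{ of the clause slot if }|\sigma|<2t.\tag{2}$$

The lines of the variable slot of $\lambda$ can be crossed only by the diagonal choosers of $\lambda$ and the choosers of its variable. The lines of its clause slot can be crossed only by the diagonal choosers of $\lambda$ and the choosers of its clause.

### 3.4 Analysis of the construction (proof of Theorem 3.1)

**Lemma 3.4.** *If $\psi$ is satisfiable, then $\mathrm{val}\le5t$.*

*Proof.* Fix a satisfying assignment. All choosers of a variable select its value, and all choosers of a clause select one true literal. Now consider an occurrence $\lambda$.

Suppose that $\lambda$ is false. Then $2t$ variable choosers cover its variable slot, and no clause chooser covers its clause slot. Let all its diagonal choosers select option 0. They put load $K-|\sigma|$ on line $\sigma$ of each slot. By (2), a constrained line of the variable slot has load $K-|\sigma|+2t\le K$. Every line of the clause slot has load at most $K$.

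Suppose that $\lambda$ is true. Then no variable chooser covers its variable slot, and at most $3t$ clause choosers cover its clause slot. Let all its diagonal choosers select option 1. They put load $|\sigma|$ on line $\sigma$ of each slot. Every line of the variable slot has load at most $K$. By (2), a constrained line of the clause slot has load at most $|\sigma|+3t<K$. □

**Lemma 3.5.** *If $\psi$ is not satisfiable, then $\mathrm{val}\ge6t$.*

*Proof.* Fix any selection. Assign to each variable a value selected by at least $t$ of its $2t$ choosers. Some clause is false under this assignment. At least $t$ of its $3t$ choosers select the same occurrence $\lambda$, and these cover the clause slot of $\lambda$. Since $\lambda$ is false, at least $t$ variable choosers cover its variable slot.

Now follow the diagonal choosers of $\lambda$. For $i=1,\dots,K$, let $\sigma_i$ be the option selected by the chooser of the prefix $\sigma_1\cdots\sigma_{i-1}$. All $K$ of these segments cross line $\sigma=\sigma_1\cdots\sigma_K$ of both slots. Both lines therefore have load at least $K+t=6t$, and by (2) one of them is constrained. □

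**Lemma 3.6.** *The anchors can be partitioned into 12 monotone classes.*

*Proof.* The anchors of variable choosers lie on the two axes, which gives two classes.

The anchors of a clause lie in the product of its two blocks, and the clause blocks have the same order on both axes. For $h\in\{1,2,3\}$, the anchors for the $h$-th literal of a given clause all share one location. Taking these anchors over all clauses gives a monotone set. This accounts for three more classes.

The anchors of the diagonal choosers of one occurrence lie on an increasing diagonal. By (∗), the squares of the occurrences of one kind have the same order on both axes. So each of the seven kinds gives one class. □

Lemmas 3.2–3.6 prove (i) and (ii). The root lies in every set of both chains. Every integer coordinate of a slot is taken by a diagonal chooser or anchor, so the sets within each chain are distinct and proper.

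It remains to count vertices. There are at most $7pm$ occurrences, each with fewer than $3\cdot2^K$ diagonal choosers and anchors. There are at most $2pm$ variables, each contributing $6t$ vertices, and at most $3pm$ clauses, each contributing at most $12t$. Including the root, the total is at most

$$21\,pm\,2^{5t}+48\,pm\,t+1\le24\,pm\,2^{5t}.\qquad\square$$

### 3.5 Choosing the parameters (proof of Theorem 1.1)

Given $\varphi$, put $n=(48pm)^2$ and $b=b(n)$. By repeating clauses, we may assume that $n$ is sufficiently large. Apply Theorem 3.1 with

$$t=\min\left\{\left\lfloor\frac{b-12}{5}\right\rfloor,\ \left\lfloor\frac{\log n}{10}\right\rfloor\right\},$$

which is positive if $b_0\ge17$. Since $2^{5t}\le\sqrt n$, the reduction takes polynomial time and produces at most $n/2$ vertices.

Attach $b-5t-12$ new leaves to the root, and place them outside every set of both chains. This raises every load of every spanning tree by exactly $b-5t-12$. As $b\le n/2$, there are still at most $n$ vertices. Attach further leaves to the root, inside every set, until there are exactly $n$.

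If $\varphi$ is satisfiable, then $\mathrm{OPT}\le b$. Otherwise $\mathrm{OPT}\ge b+t-12$. When $t$ equals the first term of the minimum, this is at least $6b/5-16$, which is at least $\alpha b$ for $b_0$ large enough. When $t$ equals the second term, it is at least $b+\frac1{11}\log n$ for large $n$. □

## 4 Hardness for a single chain

We reduce from the multicolored independent set problem. The input is a graph $H$ on $[N]$ and a partition of $[N]$ into nonempty classes $V_1,\dots,V_k$. The question is whether some *transversal*, consisting of one vertex from each class, is independent. This problem is W[1]-hard with parameter $k$. Under ETH it has no $f(k)N^{o(k)}$-time algorithm for any computable $f$ [5, Chapters 13 and 14]. We may assume that $H$ has an edge and that every edge joins different classes.

### 4.1 Reduction to the chain-constrained partition problem

As in [13, Section 3.1], we pass through the *chain-constrained partition problem*. We are given intervals on the real line, grouped into parts, and checkpoints with capacities. We must select one interval from each part so that no checkpoint lies in more selected intervals than its capacity.

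We use two standard devices. A Sidon set lets us test one pair of vertices at a time. The tests are then repeated until a monotone quantity stabilizes, as in [11].

Put $P=3N^3$ and $g(v)=v+2Nv^2\in[P]$. For $u\ne v$, the difference $g(u)-g(v)$ determines the ordered pair $(u,v)$. Indeed, its residue modulo $2N$ gives $u-v$, after which it gives $u+v$.

List the edges of $H$, and repeat the list $kP$ times. Call each repetition a *round*, and let $u_1v_1,\dots,u_Rv_R$ be the whole sequence. For $s\in[R]$ and $w\in[N]$, define

$$g_s(w)=\begin{cases}P+g(w)+g(u_s)-g(v_s)&\text{if $w$ is in the class of }v_s,\\ P+g(w)&\text{otherwise.}\end{cases}$$

Then $0<g_s(w)<3P$, and $\{u_s,v_s\}$ is the only pair of distinct vertices on which $g_s$ agrees. Set $g_0=g_{R+1}=0$ and $L=4P$.

For $0\le s\le R$ and $i\in[k]$, part $(s,i)$ consists of the closed intervals

$$[\,sL+g_s(w),\ (s+1)L+g_{s+1}(w)\,],\qquad w\in V_i.$$

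The checkpoints are $sL+h$, for $s\in[R]$ and $h\in\{\frac12,1,\frac32,\dots,3P\}$. The capacity is $k+1$ if $h$ is an integer, and $k$ otherwise.

**Lemma 4.1.** *A feasible selection exists if and only if $H$ has an independent transversal.*

*Proof.* A selection is a sequence of transversals $W_0,\dots,W_R$. Its load at $sL+h$ is

$$|\{w\in W_{s-1}:g_s(w)\ge h\}|+|\{w\in W_s:g_s(w)\le h\}|.\tag{3}$$

If $W_{s-1}=W_s$, this equals $k$ plus the number of $w\in W_s$ with $g_s(w)=h$. In that case, all capacities with index $s$ are respected exactly when $W_s$ does not contain both $u_s$ and $v_s$. So using one independent transversal throughout is feasible.

Conversely, take a feasible selection. For non-integer $h$, (3) gives

$$|\{w\in W_{s-1}:g_s(w)>h\}|\le|\{w\in W_s:g_s(w)>h\}|.\tag{4}$$

Summing over these $h$ yields $\sum_{w\in W_{s-1}}g_s(w)\le\sum_{w\in W_s}g_s(w)$. Each transversal has exactly one vertex in the class of $v_s$, so $\sum_{w\in W_s}g(w)$ is nondecreasing in $s$. This sum lies in $[kP]$, and hence increases fewer than $kP$ times. There is therefore a round in which it never increases.

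For each $s$ in this round, all the inequalities (4) are tight. So $g_s$ takes the same multiset of values on $W_{s-1}$ and on $W_s$. The two transversals thus agree outside $\{u_s,v_s\}$. Since each has one vertex per class, and $u_s,v_s$ lie in different classes, they are equal. One transversal is therefore used throughout the round, and by the first paragraph it contains no edge of $H$. □

### 4.2 From intervals to trees (proof of Theorem 1.3)

We use the edge subdivision argument of [13, Lemma 3.1], arranged so that the bounds remain $O(k)$. Vertices are placed on the real line, and *sites* are the odd multiples of $1/4$.

Create a *main path* through the sites of $[-\frac14,(R+1)L+\frac14]$, in order. For each part $(s,i)$, create a separate path through the sites of $[sL-\frac14,sL+3P+\frac14]$. An interval $[l,l']$ of this part becomes an edge from the vertex at $l-\frac14$ on this path to the vertex at $l'+\frac14$ on the main path. This edge passes over exactly the checkpoints in $[l,l']$. For each non-integer checkpoint $c$, also add a leaf at $c-\frac14$, attached to the main path at $c+\frac14$.

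Exactly $k+1$ path edges pass over each checkpoint. Subdivide each of them into $k+2$ pieces of equal length. For each of the $k+2$ midpoints of these pieces, put the set of vertices to its left into the chain. The resulting cut consists of $k+1$ pieces, the interval edges over the checkpoint, and the leaf edge if there is one. Set $b=2k+2$.

Given a feasible selection, take its interval edges together with all paths and leaf edges. This is a spanning tree with all loads at most $b$.

Conversely, let $T$ be a spanning tree with all loads at most $b$. It contains every leaf edge. It also contains an interval edge from every part, since only these edges connect the path of that part to the rest of the graph.

Fix a checkpoint. From each of the $k+1$ subdivided edges over it, $T$ omits at most one piece, because the subdivision vertices have degree two. So one of the $k+2$ cuts at this checkpoint has all its $k+1$ pieces in $T$. The bound $b$ on that cut shows that the interval edges of $T$ respect the capacity of the checkpoint. Hence $T$ contains a feasible selection.

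By Lemma 4.1, $\mathrm{OPT}\le2k+2$ if and only if $H$ has an independent transversal. The graph has $N^{O(1)}$ vertices, with an exponent independent of $k$. This proves the claims about the decision problem. Finally, for $\varepsilon=1/(2k+3)$ we have $(1+\varepsilon)b<b+1$, so a $(1+\varepsilon)$-approximation decides the same question. □

## 5 Conclusions

For two chains, and unless P = NP, allowing a factor below $6/5$ does not reduce the order of the additive error, which remains $\log n$. By [14], a large enough constant factor removes that error entirely. It would be interesting to locate the transition. We have no reason to think that $6/5$ is the true threshold.

Our reduction uses a sparse graph, so it does not settle the approximability of the axis-parallel stabbing number, where all pairs of points may be joined. It also needs the two chains to cross, and gives no new multiplicative bound for laminar families.
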